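\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\med}{med}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\elo}{\underline{e}}
\newcommand{\ehi}{\overline{e}}

\begin{document}

\title{A Median Proof of the Myopic Co-Optimization Theorem under Net Energy Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint scheduling of a battery and flexible demands under net energy metering is revisited, for additive concave utilities and a storage salvage value between the efficiency-adjusted export and retail rates. Alahmed, Tong, and Zhao showed that the myopic problem is solved by a policy with six thresholds on renewable generation. We give a short, self-contained proof. The optimal total demand is the median of seven explicit numbers, and one counting inequality yields both its optimality and the thresholds. A telescoping sum then recovers their second theorem: the myopic policy solves the stochastic multi-interval problem if the initial state of charge is far enough from its limits. Neither proof uses Lagrange multipliers or Bellman's equation, and the utilities need only be concave and continuous.
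\end{abstract}

\begin{IEEEkeywords}
Battery storage, flexible demands, median formula, net energy metering, threshold policies.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{prosumer} with renewable generation and a battery must decide in each interval how much energy to consume and how much to store. Under net energy metering (NEM), the balance is bought at a retail rate or sold at a lower export rate. Alahmed, Tong, and Zhao \cite{ATZ} proposed the myopic co-optimization (MCO) algorithm for this problem. Their Theorem~1 gives its schedule in closed form, with six thresholds on the renewable output. Their Theorem~2 gives a condition under which that schedule is optimal over the whole horizon.

Six thresholds create seven operating zones, and the existing proof treats the zones separately. We show that this is unnecessary. A unit of consumption can have only four marginal costs, and the cost changes at three known consumption levels. The demands at the four prices, together with the three levels, are seven numbers. Their median is an optimal total consumption.

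\subsection{Related Work}

The proof in \cite{ATZ} splits the myopic problem into three programs according to the sign of net consumption. Two of them are solved with the storage-free theorem of \cite{AT}. The third is referred to the proof of the multi-interval theorem, which uses three lemmas derived from Bellman's equation, a monotonicity argument, and five Karush--Kuhn--Tucker (KKT) subcases.

We know of no shorter proof in later work. The extension to electric vehicle charging in \cite{JTZ} imports the storage lemmas of \cite{ATZ} and also argues region by region. The community price in \cite{DNEM} is built from the KKT multiplier of the net-zero zone. Under demand charges, a threshold structure is deduced from concavity in \cite{YSAF}, but without explicit thresholds.

The ingredients of our proof have precedents. Li and Osher \cite{LO} expressed the minimizer of $\sum_i w_i|x-a_i|+F(x)$ as a median, for $w_i\ge0$ and a strictly convex $F$ with bijective derivative. Our central step is a version of their formula for a function that need not be smooth or strictly convex, and we prove it in full. A similar count identifies a market-clearing price with a median in \cite{FPPV}. The rule that the battery is used before the grid is Lemma~3 of \cite{ATZ}, which we reprove by comparing slopes. The telescoping identity that we use appears in the appendix of \cite{ATZ} on battery degradation.

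\subsection{Summary of Results and Contributions}

The threshold policy and its optimality condition are due to \cite{ATZ}. Our contribution is the reduction of the co-optimization to a single median, and the resulting proof.

Theorem~\ref{thm:myopic} gives the median formula and the complete threshold policy, for additive concave utilities under the salvage value condition \eqref{eq:gamma} of \cite{ATZ}. It also covers utilities whose marginals have no inverse, and intervals with no generation. Theorem~\ref{thm:opt} shows that, under the condition of \cite{ATZ} on the initial state of charge (SoC), MCO is optimal for every realization of the renewables. No result cited above is used in the proofs.

\subsection{Mathematical Notations and Paper Organization}

Vectors are in boldface, and $\bm 1^\top\bm d$ is the sum of the entries of $\bm d$. We write $[x]^+=\max\{x,0\}$ and $[x]^-=\max\{-x,0\}$. For a list of odd length, $\med$ is the middle entry after sorting, with repetitions counted. Thus, if $a\le b$, then $\med\{a,x,b\}$ is the point of $[a,b]$ nearest to $x$.

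Sec.~\ref{sec:model} sets up the problem, Sec.~\ref{sec:myopic} states the results, and Sec.~\ref{sec:insight} interprets them and matches them with the statements of \cite{ATZ}. All proofs are in Appendix~\ref{app:proofs}.

\section{Co-optimization Problem Formulation}\label{sec:model}

We use the model of \cite{ATZ}, over intervals $t=0,\ldots,T-1$.

\subsection{Resource Models}

\paragraph{Renewable} The generation $g_t\ge0$ is an exogenous random process, and $g_t$ is observed before the decision in interval $t$.

\paragraph{Battery storage} The control $e_t\in[-\elo,\ehi]$, where $\elo,\ehi\ge0$, is positive when charging. With efficiencies $\tau,\rho\in(0,1]$, the SoC obeys
\begin{equation}\label{eq:soc}
s_0=s,\qquad s_{t+1}=s_t+\tau[e_t]^+-[e_t]^-/\rho,
\end{equation}
and must remain in $[0,B]$.

\paragraph{Flexible demand} The consumption of $K$ devices is a bundle $\bm d_t\in\Dc:=\prod_{k=1}^K[0,\bar d_k]$ with utility $U_t(\bm d_t)=\sum_kU_{tk}(d_{tk})$. Each $U_{tk}$ is concave and continuous. The total and net consumptions are
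\[
d_t:=\bm 1^\top\bm d_t,\qquad z_t:=d_t+e_t-g_t .
\]
In \cite{ATZ}, the utilities are also nondecreasing and continuously differentiable, and $(g_t)$ is positive and Markov. We do not need these properties.

\subsection{NEM Tariff Model}

Given the retail rate $\pi_t^+\ge0$ and the export rate $\pi_t^-\ge0$, the prosumer pays
\[
P_t(z_t):=\pi_t^+[z_t]^+-\pi_t^-[z_t]^- .
\]

\subsection{Consumption and Storage Co-optimization}

Energy left in the battery has unit salvage value $\gamma$. As in \cite{ATZ}, we assume throughout that $\max_t\pi_t^-/\tau\le\gamma\le\rho\min_t\pi_t^+$. Equivalently,
\begin{equation}\label{eq:gamma}
\pi_t^-\le\tau\gamma\le\gamma/\rho\le\pi_t^+\qquad\text{for all }t.
\end{equation}
A policy chooses $(\bm d_t,e_t)$ as a function of $(s_t,g_t)$, subject to the constraints above. The multi-interval problem $\Pc$ asks for a policy that maximizes the expectation of
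\begin{equation}\label{eq:reward}
R:=\gamma(s_T-s)+\sum_{t=0}^{T-1}\bigl(U_t(\bm d_t)-P_t(z_t)\bigr).
\end{equation}

\section{Myopic Co-optimization by a Median}\label{sec:myopic}

MCO values each change in SoC at the rate $\gamma$, and clips the battery limits so that $s_{t+1}\in[0,B]$. Put
\[
h(e):=\gamma\bigl(\tau[e]^+-[e]^-/\rho\bigr),\qquad
\elo_t^\dagger:=\min\{\elo,\rho s_t\},\qquad
\ehi_t^\dagger:=\min\{\ehi,(B-s_t)/\tau\}.
\]
In interval $t$, MCO solves
\[
\Pc_t:\quad\max_{\bm d\in\Dc,\ e\in[-\elo_t^\dagger,\,\ehi_t^\dagger]}\
J_t(\bm d,e):=U_t(\bm d)-P_t(\bm 1^\top\bm d+e-g_t)+h(e).
\]

\subsection{Optimal Myopic Schedule}

Let $f_{tk}(p)$ be the demand of device $k$ at price $p$, defined as the smallest maximizer of $U_{tk}(x)-px$ on $[0,\bar d_k]$, and let $f_t:=\sum_kf_{tk}$. For a total $d\in[0,\bm 1^\top\bar{\bm d}]$, let $\bm\phi_t(d)$ be a bundle of greatest utility among those in $\Dc$ with total $d$, with ties broken lexicographically.

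\begin{theorem}[Optimal myopic schedule]\label{thm:myopic}
Assume \eqref{eq:gamma}. For every $t$, $s_t\in[0,B]$, and $g_t\ge0$, the problem $\Pc_t$ is solved by $\bm d_t^\dagger=\bm\phi_t(d_t^\dagger)$ and $e_t^\dagger$, where
\begin{align}
d_t^\dagger&=\med\bigl\{f_t(\pi_t^+),\ f_t(\gamma/\rho),\ f_t(\tau\gamma),\ f_t(\pi_t^-),\
g_t+\elo_t^\dagger,\ g_t,\ g_t-\ehi_t^\dagger\bigr\},\label{eq:d}\\
e_t^\dagger&=\med\bigl\{-\elo_t^\dagger,\ g_t-d_t^\dagger,\ \ehi_t^\dagger\bigr\}.\label{eq:e}
\end{align}
The thresholds
\begin{equation}\label{eq:thresholds}
\begin{aligned}
\Delta_t^+&:=f_t(\pi_t^+)-\elo_t^\dagger,&\quad
\sigma_t^+&:=f_t(\gamma/\rho)-\elo_t^\dagger,&\quad
\sigma_t^{+o}&:=f_t(\gamma/\rho),\\
\sigma_t^{-o}&:=f_t(\tau\gamma),&
\sigma_t^-&:=f_t(\tau\gamma)+\ehi_t^\dagger,&
\Delta_t^-&:=f_t(\pi_t^-)+\ehi_t^\dagger
\end{aligned}
\end{equation}
satisfy $\Delta_t^+\le\sigma_t^+\le\sigma_t^{+o}\le\sigma_t^{-o}\le\sigma_t^-\le\Delta_t^-$, and in terms of them the solution is
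\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{range of }g_t&d_t^\dagger&e_t^\dagger&d_{tk}^\dagger\\\hline
g_t\le\Delta_t^+&f_t(\pi_t^+)&-\elo_t^\dagger&f_{tk}(\pi_t^+)\\
\Delta_t^+\le g_t\le\sigma_t^+&g_t+\elo_t^\dagger&-\elo_t^\dagger&\phi_{tk}(g_t+\elo_t^\dagger)\\
\sigma_t^+\le g_t\le\sigma_t^{+o}&f_t(\gamma/\rho)&g_t-\sigma_t^{+o}&f_{tk}(\gamma/\rho)\\
\sigma_t^{+o}\le g_t\le\sigma_t^{-o}&g_t&0&\phi_{tk}(g_t)\\
\sigma_t^{-o}\le g_t\le\sigma_t^-&f_t(\tau\gamma)&g_t-\sigma_t^{-o}&f_{tk}(\tau\gamma)\\
\sigma_t^-\le g_t\le\Delta_t^-&g_t-\ehi_t^\dagger&\ehi_t^\dagger&\phi_{tk}(g_t-\ehi_t^\dagger)\\
\Delta_t^-\le g_t&f_t(\pi_t^-)&\ehi_t^\dagger&f_{tk}(\pi_t^-)
\end{array}
\end{equation}
In particular, $d_t^\dagger$ and $e_t^\dagger$ are continuous, nondecreasing, and piecewise linear in $g_t$. Whenever $d$ is a value of $f_t$,
\begin{equation}\label{eq:phi}
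\phi_{tk}(d)=f_{tk}\bigl(f_t^{-1}(d)\bigr)
\end{equation}
for any preimage $f_t^{-1}(d)$.

If the utilities are strictly concave, then \eqref{eq:phi} applies to every total in \eqref{eq:table}. If in addition $\pi_t^-<\tau\gamma$ and $\gamma/\rho<\pi_t^+$, the solution is unique.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The behavior seen at the meter follows at once.

\begin{corollary}[Net consumption]\label{cor:net}
The schedule of Theorem~\ref{thm:myopic} has net consumption
\[
z_t^\dagger=[\Delta_t^+-g_t]^+-[g_t-\Delta_t^-]^+ ,
\]
which is nonincreasing and piecewise linear in $g_t$, and zero on $[\Delta_t^+,\Delta_t^-]$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\subsection{Optimality over the Horizon: a Sufficient Condition}

\begin{theorem}[Sufficient optimality condition]\label{thm:opt}
Assume \eqref{eq:gamma} and
\begin{equation}\label{eq:slack}
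T\elo/\rho\le s\le B-T\tau\ehi .
\end{equation}
Then MCO follows Theorem~\ref{thm:myopic} with $\elo_t^\dagger=\elo$ and $\ehi_t^\dagger=\ehi$ for all $t\le T-1$. For every realization of $(g_t)$, it maximizes $R$ over all feasible action sequences. In particular, MCO solves $\Pc$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

This contains Theorem~2 and Corollary~2 of \cite{ATZ}, which assume strict inequalities in \eqref{eq:slack} and also $B>2T\tau\ehi$.

\section{Solution Structure and Insights}\label{sec:insight}

\subsection{Why Seven Zones Appear}

As consumption grows, it first displaces exports, then displaces charging, then draws on the battery, and finally draws on the grid. These four sources cost $\pi_t^-$, $\tau\gamma$, $\gamma/\rho$, and $\pi_t^+$ per unit. The optimal total is either the demand at one of these prices or a level at which the source changes.

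In \eqref{eq:d}, the four demands stay fixed as $g_t$ grows, while the three levels move. The median alternates between fixed and moving entries, and the six thresholds mark the changes.

\subsection{Correspondence with the Original Statement}

When the marginal utility $L_{tk}=U_{tk}'$ is invertible, the derivative of $U_{tk}(x)-px$ changes sign at $L_{tk}^{-1}(p)$. Hence $f_{tk}(p)=\max\{0,\min\{L_{tk}^{-1}(p),\bar d_k\}\}$, which is the definition in \cite{ATZ}. Equations \eqref{eq:thresholds}--\eqref{eq:phi} and Corollary~\ref{cor:net} are then Theorem~1 and Corollary~1 of \cite{ATZ}, apart from two details.

First, the device demands in rows three and five are printed there as $f_{tk}(f_t^{-1}(\gamma/\rho))$ and $f_{tk}(f_t^{-1}(\tau\gamma))$. These are misprints, since the argument of $f_t^{-1}$ must be a quantity. Cases III-b and III-d of the proof in \cite{ATZ} obtain the values in \eqref{eq:table}.

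Second, \cite{ATZ} replaces $\Delta_t^+$ and $\sigma_t^+$ by their positive parts. This preserves the order of the thresholds, since $\sigma_t^{+o}\ge0$, and it changes no comparison with a positive $g_t$. The two statements therefore agree for $g_t>0$.

At $g_t=0$ the untruncated thresholds are needed. Take one device with utility $4d-d^2/2$ on $[0,4]$, and let $\tau=\rho=1$, $(\pi_t^-,\gamma,\pi_t^+)=(1,2,3)$, $\elo_t^\dagger=3$, and $\ehi_t^\dagger=1$. Then $d_t^\dagger=\med\{1,2,2,3,3,0,-1\}=2$ and $e_t^\dagger=-2$, with $J_t=2$. The truncated thresholds would prescribe $d_t=3$ and $e_t=-3$, with $J_t=3/2$.

\section{Conclusion}

For additive concave utilities and a salvage value satisfying \eqref{eq:gamma}, the myopic co-optimization reduces to a one-dimensional problem that is solved by a median. This gives the threshold policy of \cite{ATZ} without a separate optimization in each zone. Under \eqref{eq:slack}, the intervals decouple and the same policy is optimal along every sample path. When \eqref{eq:slack} fails, MCO remains feasible and Theorem~\ref{thm:myopic} still describes it, but we make no claim that it solves $\Pc$.

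\appendices

\section{Nomenclature}

\begin{center}
\begin{tabular}{ll}
$g_t,\ d_t,\ e_t,\ z_t$ & Generation, total consumption, battery control, net consumption.\\
$s_t,\ B$ & SoC and its upper limit.\\
$\elo,\ \ehi;\ \elo_t^\dagger,\ \ehi_t^\dagger$ & Discharging and charging limits; their clipped values.\\
$\tau,\ \rho$ & Charging and discharging efficiencies.\\
$\pi_t^+,\ \pi_t^-,\ \gamma$ & Retail rate, export rate, salvage value.\\
$f_{tk}(p),\ f_t(p)$ & Device demand and total demand at price $p$.\\
$\bm\phi_t(d)$ & Best bundle with total $d$.
\end{tabular}
\end{center}

\section{Preliminaries and Proofs}\label{app:proofs}

We drop the index $t$ until the proof of Theorem~\ref{thm:opt}.

\subsection{Preliminary: Aggregating the Devices}

Let $W(d):=U(\bm\phi(d))$ be the greatest utility obtainable from the total $d$, and let $\bm f(p):=(f_1(p),\ldots,f_K(p))$.

\begin{lemma}[Aggregate demand]\label{lem:agg}
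The function $f$ is nonincreasing. For each $p$, the function $W(d)-pd$ is nondecreasing for $d\le f(p)$ and nonincreasing for $d\ge f(p)$. Moreover, $\bm\phi(f(p))=\bm f(p)$.
\end{lemma}

\begin{proof}
Adding the inequalities that express the optimality of $f_k(p)$ and $f_k(q)$ gives $(q-p)(f_k(p)-f_k(q))\ge0$. So $f$ is nonincreasing.

The function $W$ is concave, because $U$ is concave and a convex combination of two bundles has the same combination of their totals. For every $d$,
\[
W(d)-pd=\sum_k\bigl(U_k(\phi_k(d))-p\,\phi_k(d)\bigr)\le U(\bm f(p))-pf(p)\le W(f(p))-pf(p).
\]
Thus the concave function $W(d)-pd$ is maximal at $f(p)$, which is the second claim.

At $d=f(p)$ equality holds throughout. Each $\phi_k(d)$ then maximizes $U_k(x)-px$, so $\phi_k(d)\ge f_k(p)$. The totals agree, so $\bm\phi(d)=\bm f(p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:myopic}}

Set
\[
(p_0,p_1,p_2,p_3):=(\pi^+,\gamma/\rho,\tau\gamma,\pi^-),\qquad c_j:=f(p_j),\qquad
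(y_1,y_2,y_3):=(g+\elo^\dagger,\,g,\,g-\ehi^\dagger),
\]
with $y_0:=+\infty$ and $y_4:=-\infty$. We have $y_1\ge y_2\ge y_3$, and $c_0\le c_1\le c_2\le c_3$ by \eqref{eq:gamma} and Lemma~\ref{lem:agg}. The latter chain gives the order of the thresholds.

Let $m$ be the median \eqref{eq:d} of $c_0,\ldots,c_3,y_1,y_2,y_3$. The four entries $y_1,\ldots,y_j,c_j,\ldots,c_3$ are at least $\min\{y_j,c_j\}$. The four entries $c_0,\ldots,c_j,y_{j+1},\ldots,y_3$ are at most $\max\{y_{j+1},c_j\}$. Since four is a majority of seven,
\begin{equation}\label{eq:count}
\min\{y_j,c_j\}\le m\le\max\{y_{j+1},c_j\},\qquad j=0,1,2,3.
\end{equation}
In particular $c_0\le m\le c_3$, so $m$ is a feasible total.

\medskip
\noindent\emph{Step 1: eliminate the battery.} Fix the total $d$. Both slopes of $h$ lie in $[\pi^-,\pi^+]$, while $e\mapsto P(d+e-g)$ has slope $\pi^-$ to the left of $g-d$ and slope $\pi^+$ to the right. Hence $h(e)-P(d+e-g)$ is nondecreasing up to $e=g-d$ and nonincreasing afterward. A best feasible control is therefore
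\[
e(d):=\med\{-\elo^\dagger,\,g-d,\,\ehi^\dagger\}.
\]
It remains to maximize $W(d)-C(d)$, where $C(d):=P(d+e(d)-g)-h(e(d))$. On $[y_3,y_1]$ we have $C(d)=-h(g-d)$. Below $y_3$ the control is constant and the prosumer exports. Above $y_1$ the control is constant and the prosumer imports. Thus $C$ is continuous, with slope $p_j$ on $[y_{j+1},y_j]$.

\medskip
\noindent\emph{Step 2: the median is optimal.} The seven entries cut $[0,\bm 1^\top\bar{\bm d}]$ into closed intervals. Let $[u,v]$ be one of them, and choose $j$ with $y_{j+1}\le u<v\le y_j$. On this interval, $W-C$ differs from $W(d)-p_jd$ by a constant, and $c_j\notin(u,v)$. Lemma~\ref{lem:agg} and \eqref{eq:count} leave two possibilities:
\begin{itemize}
\item if $c_j\ge v$, then $W-C$ is nondecreasing on $[u,v]$ and $m\ge v$;
\item if $c_j\le u$, then $W-C$ is nonincreasing on $[u,v]$ and $m\le u$.
\end{itemize}
So moving toward $m$ never lowers $W-C$. Hence $(\bm\phi(m),e(m))$ solves $\Pc_t$, which proves \eqref{eq:d} and \eqref{eq:e}.

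\medskip
\noindent\emph{Step 3: read off the thresholds.} Apply \eqref{eq:count} at $j$ for the first line below, and at $j$ and $j-1$ for the second:
\begin{align*}
m&=c_j\quad\text{if }y_{j+1}\le c_j\le y_j&&(j=0,1,2,3),\\
m&=y_j\quad\text{if }c_{j-1}\le y_j\le c_j&&(j=1,2,3).
\end{align*}
Solved for $g$, these conditions are the ranges in the odd and the even rows of \eqref{eq:table}, respectively. This gives the column $d^\dagger$. The column $e^\dagger$ follows from \eqref{eq:e}. The last column and \eqref{eq:phi} follow from $\bm\phi(f(p))=\bm f(p)$. The ranges are closed and cover all $g$, and on each of them $d^\dagger$ and $e^\dagger$ are affine with slope $0$ or $1$. Both are therefore continuous, nondecreasing, and piecewise linear.

\medskip
Finally, let the utilities be strictly concave. Each $f_k(p)$ is then the only maximizer, and it is continuous in $p$ because a limit of maximizers is a maximizer. So $f$ takes every value in $[c_0,c_3]$, including $m$. Also, best bundles are unique and $W$ is strictly concave, so the monotonicity in Step~2 is strict. If $\pi^-<\tau\gamma$ and $\gamma/\rho<\pi^+$, the monotonicity in Step~1 is strict as well, and the solution is unique. \qed

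\subsection{Proof of Corollary~\ref{cor:net}}

By \eqref{eq:table}, $d^\dagger+e^\dagger-g$ equals $\Delta^+-g$ in the first row, $\Delta^--g$ in the last row, and zero in the others. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Fix a realization of $(g_t)$ and any feasible action sequence. By \eqref{eq:soc} and \eqref{eq:slack}, for $t\le T-1$,
\[
s_t\ge s-t\elo/\rho\ge\elo/\rho,\qquad s_t\le s+t\tau\ehi\le B-\tau\ehi .
\]
Hence $\elo_t^\dagger=\elo$ and $\ehi_t^\dagger=\ehi$. This holds in particular along the MCO trajectory, so $(\bm d_t^\dagger,e_t^\dagger)$ maximizes $J_t$ over all of $\Dc\times[-\elo,\ehi]$. Since $h(e_t)=\gamma(s_{t+1}-s_t)$, the salvage term in \eqref{eq:reward} equals $\sum_th(e_t)$. Therefore
\[
R=\sum_{t=0}^{T-1}J_t(\bm d_t,e_t)\le\sum_{t=0}^{T-1}J_t(\bm d_t^\dagger,e_t^\dagger),
\]
and the right side is the reward of MCO. MCO is feasible and uses only $(s_t,g_t)$ in interval $t$, so taking expectations shows that it solves $\Pc$. \qed

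\end{document}
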